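# Network Resource Allocation via Stochastic Subgradient Descent: Almost Sure Bounds Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic dual subgradient descent with a constant step size $\epsilon$ is a standard method for allocating network resources online. Bedi and Rajawat proved that its time-averaged dual gap is asymptotically at most $\epsilon G^2/2$ almost surely, with a rate, when the iterates are confined to a compact set. They suggested that compactness could be removed. This paper determines what is true without it. On unbounded sets, the available time-uniform bounds grow like $\log\log T$ and give nothing in the limit. We show that in dimension $K$ this factor can be replaced by $\min\{K,\log\log T\}$, which is the optimal order. We also prove the almost sure limit, with the same constant, for every closed convex set in $\mathbb R^K$ and every convex objective bounded below, under second moment conditions. The limit fails in infinite dimension. The rate survives under linear growth, but can be arbitrarily slow already in the plane. As a consequence, the allocations are almost surely asymptotically feasible and near-optimal for every feasible problem, without Slater's condition, Lagrange multipliers, or truncation of the dual variables.

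**Index Terms**—Stochastic subgradient, constant step size, almost sure convergence, resource allocation.

## I. Introduction

Wireless networks, smart grids and caching systems must assign power, bandwidth and service slots without knowing the statistics of their environment. A common formulation asks for a policy that maximizes a utility subject to $K$ constraints that hold on average. The dual problem has only $K$ variables, and stochastic dual subgradient descent (SDSD) solves it while allocating resources slot by slot [2], [3].

Such a controller usually runs indefinitely with a constant step size $\epsilon$, and its operator sees a single sample path. Bedi and Rajawat [1] therefore studied its almost sure behavior. Their main theorem bounds the average dual gap after $T=n/\epsilon$ slots by an $\mathcal O(1/n)$ term, the bias $\epsilon G^2/2$, and a random term that vanishes almost surely. It assumes subgradients bounded by $G$, a smooth subgradient error, and a compact domain. They remark that it can probably be extended to noncompact domains.

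Compactness is a real restriction. The natural dual domain is $\mathbb R^K_+$, and the truncation used in [1] is computed from a strictly feasible policy. No such policy exists when demands lie on the boundary of the capacity region. The dual optimal set is then unbounded or empty, and the iterates may wander arbitrarily far.

The first contribution of this paper is to settle the noncompact case for the general stochastic subgradient descent (SSD) algorithm.

1. In every finite dimension, the random term vanishes almost surely. No compactness, growth condition, smoothness or minimizer is needed (Theorem 1(a)).
2. With probability $1-\delta$, it is $\mathcal O\big(\epsilon G^2(\min\{K,\log\log T\}+\log(1/\delta))\big)$ for all $T$ at once, and this order is optimal (Theorems 1(b) and 3(a)).
3. The first statement is false in infinite dimension, and it admits no rate in dimension two (Theorem 3(b),(c)). There is instead a problem-independent bound on how many doubling epochs can be bad (Theorem 1(c)).

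The second contribution concerns the allocations themselves. Their almost sure near-optimality and asymptotic feasibility are proved for every feasible problem (Theorem 2).

Sec. II formulates the problem, and Sec. III states the algorithm and the known results. Sec. IV contains the main results, Sec. V applies them to device-to-device (D2D) caching, and Sec. VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal P_\Lambda$ is the projection onto $\Lambda$, and $[\cdot]_+$ is the componentwise positive part. A sum over $t<T$ starts at $t=0$. Logarithms are natural unless a base is shown.

### A. Related work

On unbounded domains, the classical almost sure result for constant step sizes concerns only the best iterate [5]. It does not control time averages, which are what a network delivers. Martingale bounds for the average on compact domains appear in [6]. High-probability bounds on unbounded domains were obtained in [7], [8]. Making such bounds uniform in time, as in [9], [10], costs an iterated logarithm.

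Recent work treats optimal failure exponents [11], almost sure rates for the last iterate [12], and the dependence of the last iterate on the dimension [13], [14]. To the best of our knowledge, no earlier result shows that the average gap of constant step-size SSD is even almost surely bounded on a general unbounded domain.

In network optimization, SDSD is also known as the drift-plus-penalty algorithm. Its guarantees in expectation do not need Slater's condition [3], [15]. The sample path guarantees for the objective in [1], [2], [4], [16] rely on strict feasibility.

Several tools below are borrowed. The self-normalized supermartingale is that of Bercu and Touati [17], and Lemma 3(i) is a localization argument of the kind used in [7]–[9]. Distances to sublevel sets are used in [18], exponential drift bounds are due to Hajek [19], and objectives built from exponentially many nearly orthogonal directions appear in [20]. That a finite dimension can cap a factor growing with time was shown for the deterministic last iterate in [13]. The new ingredient here is a count of the scales at which a sublevel set differs from a cone (Lemma 2). It replaces the union bound over all epochs.

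## II. Problem Formulation

### A. Motivation: D2D caching at full load

Consider a multi-user version of the caching model of [1], with $J$ users and finitely many caches. In slot $t$, one cache $i$ serves one user $j$ with power $p_t^{ij}\in[0,P_{\max}]$, and all other powers are zero. The channel gain is $\gamma_t^{ij}\ge0$ and the price per unit power is $c_t^i\in[0,c_{\max}]$. User $j$ receives the rate $R_t^j=\sum_i\log_2(1+p_t^{ij}\gamma_t^{ij})$. With continuous concave utilities $U_j$, the problem is

$$
\max\ \sum_j U_j(r_j)-z\quad\text{s.t.}\quad r_j\le\mathbb E[R_t^j],\qquad \mathbb E\Big[\sum_{i,j}c_t^ip_t^{ij}\Big]\le z, \tag{1}
$$

where $0\le r_j^{\min}\le r_j\le r^{\max}$ and $0\le z\le c_{\max}P_{\max}$. If the guaranteed rates $r_j^{\min}$ exhaust the capacity, then (1) is feasible but not strictly feasible.

### B. Stochastic resource allocation

Let $\varphi_0,\varphi_1,\dots$ be independent and identically distributed (i.i.d.) network states. The general problem is

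$$
\mathsf P=\sup\ f_0(\mathbf x)\quad\text{s.t.}\quad \mathbf u(\mathbf x)+\mathbb E[\mathbf v(\varphi,\mathbf p_\varphi)]\ge0,\quad \mathbf x\in\mathcal X,\quad \mathbf p_\varphi\in\Pi_\varphi. \tag{2}
$$

Here $\mathcal X$ is compact and convex, and $f_0$ and $\mathbf u$ are continuous and concave. No convexity is required of $\mathbf v$ or $\Pi_\varphi$. Write $\mathbf s_t(\mathbf x,\mathbf p)=\mathbf u(\mathbf x)+\mathbf v(\varphi_t,\mathbf p)$.

## III. Solution via Dual Descent

### A. Basic assumptions

**A1. Feasibility.** Problem (2) has a feasible point.

**A2. Second moment.** There is a function $\Gamma$ such that $\|\mathbf s_t(\cdot,\cdot)\|\le\Gamma(\varphi_t)$ and $\mathbb E[\Gamma(\varphi_t)^2]\le G^2$.

As usual, the maxima below are assumed to be attained by measurable selections.

### B. The stochastic dual subgradient algorithm

The dual function is

$$
g(\boldsymbol\lambda)=\mathbb E\Big[\max_{\mathbf x\in\mathcal X,\ \mathbf p\in\Pi_{\varphi_t}} f_0(\mathbf x)+\langle\boldsymbol\lambda,\mathbf s_t(\mathbf x,\mathbf p)\rangle\Big]. \tag{3}
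$$

It is convex and $G$-Lipschitz. Weak duality gives $\mathsf D:=\inf_{\boldsymbol\lambda\ge0}g(\boldsymbol\lambda)\ge\mathsf P>-\infty$.

In slot $t$, SDSD allocates a maximizer $(\mathbf x_t,\mathbf p_t)$ of the expression in (3) at $\boldsymbol\lambda_t$. The maximization is separable, so $\mathbf x_t$ is chosen as a function of $\boldsymbol\lambda_t$ alone. The dual update is

$$
\boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t-\epsilon\,\mathbf s_t(\mathbf x_t,\mathbf p_t)]_+. \tag{4}
$$

No upper truncation is applied.

### C. Known results

Suppose that the stochastic subgradients are bounded by $G$ and that a minimizer $\boldsymbol\lambda^\star$ exists. Put $B_0=\|\boldsymbol\lambda_0-\boldsymbol\lambda^\star\|^2$ and $n=\epsilon T$. For a compact domain and a subgradient error with bounded continuous derivative, [1, Theorem 1] states that

$$
\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)\le\mathsf D+\frac{B_0}{2n}+\frac{\epsilon G^2}{2}+o(T^{\zeta-1/2})\quad\text{a.s.} \tag{5}
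$$

for every $\zeta>0$. The limit is either $\epsilon\to0$ with $n$ fixed, or $n\to\infty$ with $\epsilon$ fixed.

By the martingale argument of [6], the random term is at most $G\rho\sqrt{2u/T}$ with probability at least $1-e^{-u}$. Here $\rho$ is any deterministic bound on $\|\boldsymbol\lambda_t-\boldsymbol\lambda^\star\|$ for $t<T$. Since $\rho=\sqrt{B_0}+nG$ is always admissible, the limit $\epsilon\to0$ does not need compactness.

The difficulty is the limit $n\to\infty$. On an unbounded domain, the bound of [8] and a union bound over doubling horizons give, with probability at least $1-\delta$ and for all $T\ge3$,

$$
\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)-\mathsf D=\mathcal O\Big(\frac{B_0}{n}+\epsilon G^2\big(\log\log T+\log(1/\delta)\big)\Big). \tag{6}
$$

The right side diverges as $T\to\infty$.

## IV. Convergence Results

### A. Convergence of the SSD algorithm

Let $\Lambda\subseteq\mathbb R^K$ be closed and convex, and let $g:\Lambda\to\mathbb R$ be continuous and convex. Starting from a fixed $\boldsymbol\lambda_0\in\Lambda$, SSD iterates

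$$
\boldsymbol\lambda_{t+1}=\mathcal P_\Lambda(\boldsymbol\lambda_t-\epsilon\mathbf f_t). \tag{7}
$$

Here $\mathbf f_t$ is $\mathcal F_{t+1}$-measurable for a filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\bar{\mathbf f}_t=\mathbb E_t\mathbf f_t$.

**A1′. Finite value.** $\mathsf D:=\inf_\Lambda g>-\infty$.

**A2′. Unbiased subgradients.** $\bar{\mathbf f}_t$ is a subgradient of $g$ at $\boldsymbol\lambda_t$, and $\mathbb E_t\|\mathbf f_t\|^2\le G^2$.

Define

$$
G_T^2=\frac1T\sum_{t<T}\|\mathbf f_t\|^2,\qquad H_T=T\Big(1+\frac{G_T^2}{G^2}\Big). \tag{8}
$$

Time $T\ge1$ belongs to *epoch* $k\ge0$ if $2^{k-1}<H_T\le2^k$. When $\|\mathbf f_t\|\le G$, we have $G_T\le G$ and $T\le H_T\le2T$.

Fix $\mathbf y\in\Lambda$, and put $B_0=\|\boldsymbol\lambda_0-\mathbf y\|^2$ and $n=\epsilon T$. Let $C_T$ be the smallest nonnegative number such that

$$
\frac1T\sum_{t<T}\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t-\mathbf y\rangle\le\frac{B_0}{n}+\frac{\epsilon G_T^2}{2}+\epsilon(G^2+G_T^2)\,C_T. \tag{9}
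$$

**Theorem 1.** *Under (A1′) and (A2′), for every $\mathbf y\in\Lambda$ and $T\ge1$,*

$$
\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)\le g(\mathbf y)+\frac{B_0}{n}+\frac{\epsilon G_T^2}{2}+\epsilon(G^2+G_T^2)\,C_T, \tag{10}
$$

*and $C_T$ has the following properties.*

*(a) $C_T\to0$ almost surely as $T\to\infty$.*

*(b) If $\mathbf y$ minimizes $g$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$
C_T\le44\Big(\min\{2K+6,\ \log\log_2(8H_T)\}+\log\frac1\delta\Big)\quad\text{for all }T\ge1. \tag{11}
$$

*(c) If $\mathbf y$ minimizes $g$ and $\nu>0$, the expected number of epochs that contain a time $T$ with $C_T>\nu$ is at most $21\,(K+2)!\,(168/\nu)^{K+1}$.*

Applying (a) along a minimizing sequence of points $\mathbf y$ gives the following strong law.

**Corollary 1.** *Assume also that $\limsup_T G_T\le G$ almost surely. This holds if $\|\mathbf f_t\|\le\Gamma_t$ for i.i.d. $\Gamma_t$ with $\mathbb E\Gamma_t^2\le G^2$. Then*

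$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)\le\mathsf D+\frac{\epsilon G^2}{2}\quad\text{a.s.} \tag{12}
$$

Equality holds in (12) for $g(\lambda)=G|\lambda|$ with exact subgradients and $\lambda_0=\epsilon G/2$. By convexity, (10) and (12) also hold for $g$ evaluated at the running average of the iterates. The initial term in (10) is twice that in (5), which does not affect the limit.

For bounded subgradients, part (b) yields a permanent guarantee. Given a tolerance $\Delta$, take $\epsilon$ of order $\Delta/(G^2(K+\log(1/\delta)))$. With probability at least $1-\delta$, the average gap is then below $\Delta$ at every time $T\ge2B_0/(\epsilon\Delta)$. No step size gives such a guarantee through (6).

The usual proof cannot give Theorem 1, because the martingale $\sum_{t<T}\langle\bar{\mathbf f}_t-\mathbf f_t,\boldsymbol\lambda_t-\boldsymbol\lambda^\star\rangle$ need not be $o(T)$. Take $g\equiv0$ on $\mathbb R$, $\lambda_0=\lambda^\star=0$, and independent $f_t=\pm G$. The martingale equals $(\lambda_T^2-\epsilon^2G^2T)/(2\epsilon)$, and its ratio to $T$ is almost surely unbounded. We therefore measure the distance to a shrunken sublevel set. Lemma 1 bounds the random term by that distance, and Lemma 2 shows that the distance is relatively small in all but finitely many epochs.

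Replacing $\boldsymbol\lambda$, $\mathbf f_t$, $g$ by $(\boldsymbol\lambda-\mathbf y)/(\epsilon G)$, $\mathbf f_t/G$, $g/(\epsilon G^2)$ leaves $H_T$ and $C_T$ unchanged. The lemmas and the proof of Theorem 1 therefore take $\epsilon=G=1$ and $\mathbf y=\mathbf 0$. Put $h_t=1+\|\mathbf f_t\|^2$ and $V_T=\sum_{t<T}\|\mathbf f_t\|^2$. Then $H_T=\sum_{t<T}h_t=T+V_T$, and

$$
C_T=\frac{[X_T-B_0]_+}{H_T},\qquad X_T:=\sum_{t<T}\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t\rangle-\frac{V_T}{2}. \tag{13}
$$

**Lemma 1.** *Let $\mathcal W\subseteq\Lambda$ be nonempty, closed and convex. Put $\boldsymbol\pi_t=\mathcal P_{\mathcal W}(\boldsymbol\lambda_t)$ and $d_t=\|\boldsymbol\lambda_t-\boldsymbol\pi_t\|$. For fixed $\sigma,u>0$, with probability at least $1-e^{-u}$, every $T\ge0$ satisfies*

$$
\frac{d_T^2}{2}+\sum_{t<T}\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t-\boldsymbol\pi_t\rangle-\frac{V_T}{2}\le\frac{d_0^2}{2}+\sigma\sum_{t<T}d_t^2h_t+\frac u\sigma. \tag{14}
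$$

*Proof.* Since $\boldsymbol\pi_t\in\mathcal W\subseteq\Lambda$ and the projection is nonexpansive,

$$
d_{t+1}^2\le\|\boldsymbol\lambda_t-\mathbf f_t-\boldsymbol\pi_t\|^2=d_t^2-2\langle\mathbf f_t,\boldsymbol\lambda_t-\boldsymbol\pi_t\rangle+\|\mathbf f_t\|^2. \tag{15}
$$

So the left side of (14) is at most $d_0^2/2+\sum_{t<T}\xi_t$, where $\xi_t=\langle\bar{\mathbf f}_t-\mathbf f_t,\boldsymbol\lambda_t-\boldsymbol\pi_t\rangle$. We have $\mathbb E_t\xi_t=0$ and $\|\bar{\mathbf f}_t\|\le1$, and

$$
\xi_t^2+\mathbb E_t\xi_t^2\le d_t^2\big(2\|\mathbf f_t\|^2+2\|\bar{\mathbf f}_t\|^2\big)+d_t^2\big(1-\|\bar{\mathbf f}_t\|^2\big)\le2d_t^2h_t.
$$

The inequality $e^{s-s^2/2}\le1+s+s^2/2$ holds for all real $s$. Hence, as in [17],

$$
\exp\Big(\sigma\sum_{t<T}\xi_t-\frac{\sigma^2}{2}\sum_{t<T}(\xi_t^2+\mathbb E_t\xi_t^2)\Big)
$$

is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^u$ is at most $e^{-u}$. ∎

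**Lemma 2.** *Let $\mathcal S\subseteq\mathbb R^K$ be convex with $\mathbf 0\in\mathcal S$. Let $\eta,\gamma\in(0,1)$ and $R_k=2^{k/2}R_0$ with $R_0>0$. Call $k\ge0$ exceptional if some $\mathbf w_k\in\mathcal S$ satisfies*

$$
\|\mathbf w_k\|\le R_k\quad\text{and}\quad\operatorname{dist}(\mathbf w_k,\eta\mathcal S)>\gamma R_k.
$$

*Then at most $\lceil2\log_2(1/\eta)\rceil(1+2/\gamma)^K$ indices are exceptional.*

*Proof.* Let $k<k'$ be exceptional and congruent modulo $\lceil2\log_2(1/\eta)\rceil$. Then $R_k/R_{k'}\le\eta$, so $(R_k/R_{k'})\mathbf w_{k'}\in\eta\mathcal S$. It follows that

$$
\|\mathbf w_k/R_k-\mathbf w_{k'}/R_{k'}\|>\gamma.
$$

Each residue class thus gives a $\gamma$-separated subset of the unit ball. Comparing volumes, such a set has at most $(1+2/\gamma)^K$ points. ∎

The next lemma combines these two facts. Its proof is deferred to Appendix A. For $\nu>0$, define

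$$
p_k(\nu)=\mathbb P\big(X_T>B_0+\nu2^k\text{ for some }T\text{ with }H_T\le2^k\big).
$$

**Lemma 3.** *Let $u\ge u_0:=\max\{1,\ g(\mathbf 0)-\mathsf D\}$.*

*(i) For each $k$, with probability at least $1-e^{-u}$, every $T$ with $H_T\le2^k$ satisfies*

$$
\|\boldsymbol\lambda_T\|^2\le\tfrac43B_0+24u2^k,\qquad X_T\le\tfrac23B_0+11u2^k. \tag{16}
$$

*In particular, $p_k(11u)\le e^{-u}$.*

*(ii) For each $\nu>0$, at most $7u(84u/\nu)^{K+1}$ indices $k$ satisfy $p_k(\nu)>3e^{-u}$. There are none if $u\le\nu/11$.*

*Proof of Theorem 1.* Inequality (10) follows from (9) and the subgradient inequality. For the remaining claims, substitute $s=3e^{-u}$ in the identity $\sum_kp_k(\nu)=\int_0^1\#\{k:p_k(\nu)>s\}\,ds$. This gives

$$
\sum_{k\ge0}p_k(\nu)=3\int_{\log3}^\infty\#\{k:p_k(\nu)>3e^{-u}\}\,e^{-u}\,du. \tag{17}
$$

(a) The count in (17) is nondecreasing in $u$, and by Lemma 3(ii) it grows at most polynomially. So the sum is finite for every $\nu>0$. A time $T$ in epoch $k$ has $2^k<2H_T$, and $k\to\infty$ as $T\to\infty$. The Borel–Cantelli lemma gives $\limsup_TC_T\le2\nu$ almost surely. Now let $\nu\to0$ along a sequence.

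(b) Here $u_0=1<\log3$, so Lemma 3 applies over the whole range of (17). Put $w=4K+12+2\log(1/\delta)$ and $\nu=11w$. The count vanishes for $u\le w$. We also have

$$
84u/\nu\le3e^{u/w},\qquad K+1\le w/4,\qquad u\le\tfrac32e^{u/4}.
$$

Therefore

$$
\sum_kp_k(11w)\le21\cdot\tfrac32\cdot3^{K+1}\int_w^\infty e^{-u/2}du=189\cdot3^Ke^{-w/2}\le\delta/4.
$$

Outside an event of probability $\delta/4$, we thus have $C_T\le22w$ for all $T$.

Next apply Lemma 3(i) in epoch $k$ with $u=\log(1/\delta)+2\log(k+2)$. The failure probabilities sum to less than $3\delta/4$. Outside these failures, every $T$ in epoch $k$ satisfies $C_T\le22\log(1/\delta)+44\log(k+2)$. Since $k+2\le\log_2(8H_T)$, the two bounds together give (11).

(c) Epoch $k$ contains a time with $C_T>\nu$ with probability at most $p_k(\nu/2)$. By (17) and Lemma 3(ii),

$$
\sum_kp_k(\nu/2)\le21(168/\nu)^{K+1}\int_0^\infty u^{K+2}e^{-u}du=21\,(K+2)!\,(168/\nu)^{K+1}.\qquad∎
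$$

A rate can be recovered when $g$ grows linearly far from its minimizers. The proof uses standard drift estimates and is given in Appendix B.

**Proposition 1.** *Assume (A2′) and $\|\mathbf f_t\|\le G$. Suppose that the set $\Lambda^\star$ of minimizers is nonempty, and that $g(\boldsymbol\lambda)-\mathsf D\ge\alpha\operatorname{dist}(\boldsymbol\lambda,\Lambda^\star)-\beta$ on $\Lambda$ for some $\alpha,\beta>0$. Then, for fixed $\epsilon$, (5) holds with its random term replaced by $\mathcal O(\sqrt{\log\log T/T})$.*

By convexity, the growth condition holds whenever $\Lambda^\star$ is nonempty and bounded. This covers compact domains, and dual problems under Slater's condition. It also holds whenever $K=1$ and a minimizer exists.

### B. Convergence of the SDSD algorithm

Let $\bar{\mathbf x}_T=\frac1T\sum_{t<T}\mathbf x_t$ and $\bar{\mathbf s}_T=\frac1T\sum_{t<T}\mathbf s_t(\mathbf x_t,\mathbf p_t)$.

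**Theorem 2.** *Under (A1) and (A2), the iterates (4) satisfy, almost surely,*

$$
\limsup_{T\to\infty}\Big[\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)-f_0(\bar{\mathbf x}_T)\Big]\le\frac{\epsilon G^2}{2}, \tag{18}
$$

$$
\big\|[-\bar{\mathbf s}_T]_+\big\|=\mathcal O\Big(\sqrt{\frac{\log\log T}{T}}\Big). \tag{19}
$$

*In particular, $\liminf_Tf_0(\bar{\mathbf x}_T)\ge\mathsf P-\epsilon G^2/2$ almost surely.*

*Proof.* Take $\Lambda=\mathbb R^K_+$, $\mathbf f_t=\mathbf s_t(\mathbf x_t,\mathbf p_t)$ and $\mathcal F_t=\sigma(\varphi_0,\dots,\varphi_{t-1})$. By (3),

$$
g(\boldsymbol\lambda)\ge f_0(\mathbf x_t)+\langle\boldsymbol\lambda,\bar{\mathbf f}_t\rangle\quad\text{for all }\boldsymbol\lambda\ge0,
$$

with equality at $\boldsymbol\lambda_t$. So (A1′) and (A2′) hold, and $g(\boldsymbol\lambda_t)-f_0(\mathbf x_t)=\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t\rangle$. The strong law of large numbers gives $\limsup_TG_T\le G$.

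Now (18) follows from (9) with $\mathbf y=\mathbf 0$, Theorem 1(a), and the concavity of $f_0$. The last assertion follows because $g\ge\mathsf P$.

For (19), the update (4) gives $\boldsymbol\lambda_T\ge\boldsymbol\lambda_0-\epsilon T\bar{\mathbf s}_T$. Hence $\|[-\bar{\mathbf s}_T]_+\|\le\|\boldsymbol\lambda_T\|/(\epsilon T)$. Apply Lemma 3(i) with $u=u_0+2\log(k+1)$, followed by the Borel–Cantelli lemma. Since $H_T=\mathcal O(T)$, this gives $\|\boldsymbol\lambda_T\|^2=\mathcal O(T\log\log T)$ almost surely. ∎

### C. Tightness of the bounds

Write $\bar\Delta_T=\frac1T\sum_{t<T}g(\boldsymbol\lambda_t)-\mathsf D$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all $\epsilon,G>0$. Each instance satisfies (A1′), (A2′) and $\|\mathbf f_t\|\le G$, and starts at a minimizer.*

*(a) If $L:=\min\{K,\log\log T_{\max}\}\ge1/c$, some instance in $\mathbb R^K$ satisfies*

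$$
\mathbb P\Big(\max_{T\le T_{\max}}\bar\Delta_T\ge c\,\epsilon G^2L\Big)\ge\frac12.
$$

*(b) Some instance in the Hilbert space $\ell_2$ satisfies $\limsup_T\bar\Delta_T/\log\log T\ge c\,\epsilon G^2$ almost surely.*

*(c) For every positive sequence $\psi(T)\to0$, some instance in $\mathbb R^2$ satisfies*

$$
\mathbb P\Big(\bar\Delta_T\ge\frac{\epsilon G^2}{2}+\psi(T)\text{ for infinitely many }T\Big)\ge c.
$$

*In this instance $\mathbf f_t=\mathbf f(\boldsymbol\lambda_t,\varphi_t)$ with i.i.d. states, and the subgradient error is continuously differentiable in $\boldsymbol\lambda$ with bounded derivative.*

The proofs are in Appendices C and D. Part (a) shows that the minimum in (11) has the right order. Part (b) shows that (12) needs a finite dimension. The instance in (c) satisfies assumptions (A3′) and (A4) of [1], namely bounded subgradients and a smooth error. So for the general SSD problem, the rate in (5) does not extend to noncompact domains, and neither does any slower rate. By Proposition 1, two is the smallest dimension in which this happens.

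## V. Application to D2D Communications

**Corollary 2.** *Suppose that the prices and gains are i.i.d. across slots, that the gains have finite means, and that (1) is feasible. Let $\bar r_{j,T}\ge r_j^{\min}$ be the running average of the rate variable of user $j$ under SDSD. Then, almost surely,*

$$
\frac1T\sum_{t<T}R_t^j\ge\bar r_{j,T}-\mathcal O\Big(\sqrt{\frac{\log\log T}{T}}\Big)\quad\text{for every }j,
$$

$$
\liminf_{T\to\infty}\Big[\sum_jU_j(\bar r_{j,T})-\frac1T\sum_{t<T}\sum_{i,j}c_t^ip_t^{ij}\Big]\ge\mathsf P-\frac{\epsilon\,\mathbb E\Gamma^2}{2},
$$

*where $\Gamma=\sqrt J\,r^{\max}+c_{\max}P_{\max}+\log_2(1+P_{\max}\max_{i,j}\gamma_t^{ij})$.*

*Proof.* Problem (1) has the form (2) with $K=J+1$ and $\mathbf x=(r_1,\dots,r_J,z)$. The variable $\Gamma$ bounds $\|\mathbf s_t\|$, and it is square integrable because $\log(1+s)\le\sqrt s$ for $s\ge0$. So Theorem 2 applies. The first $J$ components of (19) give the first claim. The last component shows that the average payment is at most the average of $z_t$ plus $o(1)$, which gives the second. ∎

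The treatment of this model in [1] uses bounded gains, continuous distributions, a high signal-to-noise approximation and strict feasibility. Corollary 2 needs none of these.

## VI. Conclusions

The almost sure guarantee for constant step-size stochastic subgradient descent does not depend on compactness, but it does depend on the dimension being finite. Requiring the bound at all times costs a factor of order $\min\{K,\log\log T\}$. A rate of convergence is available under linear growth and cannot be guaranteed in general. For resource allocation, feasibility and a second moment suffice for near-optimality along almost every sample path. The numerical constants, and the count in Theorem 1(c), have not been optimized.

## Appendix A: Proof of Lemma 3

Write $N=2^k$, $\ell_t=\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t\rangle$ and $\Delta_t=g(\boldsymbol\lambda_t)-\mathsf D\ge0$. Call $T\ge0$ *admissible* if $H_T\le N$. The admissible times form a finite initial segment.

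The subgradient inequality gives $\ell_t\ge g(\boldsymbol\lambda_t)-g(\mathbf 0)\ge\Delta_t-u$. Since $u\ge1$, every admissible $T$ satisfies

$$
X_T\ge\sum_{t<T}\Delta_t-uN\ge-uN. \tag{20}
$$

*Part (i).* Let $\rho$ be the largest value of $\|\boldsymbol\lambda_T\|$ over admissible $T$. Apply Lemma 1 with $\mathcal W=\{\mathbf 0\}$ and $\sigma=1/(8N)$. On an event $\mathcal E_1$ of probability at least $1-e^{-u}$, every admissible $T$ satisfies

$$
\tfrac12\|\boldsymbol\lambda_T\|^2+X_T\le\tfrac12B_0+\tfrac18\rho^2+8uN.
$$

Using (20) and maximizing over $T$ gives $\frac38\rho^2\le\frac12B_0+9uN$. This is the first bound in (16). Substituting it back gives the second.

*Part (ii).* If $\nu\ge11u$ or $B_0\ge33uN$, then (16) gives $X_T\le B_0+\nu N$ on $\mathcal E_1$, so $p_k(\nu)\le e^{-u}$. Assume from now on that $\nu<11u$ and $B_0<33uN$. On $\mathcal E_1$, by (16) and (20), every admissible $T$ satisfies

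$$
\|\boldsymbol\lambda_T\|\le R_k:=9\sqrt{uN},\qquad\sum_{t<T}\Delta_t\le34uN,\qquad\sum_{t<T}\ell_t\le34uN. \tag{21}
$$

*Choice of the comparison set.* Define

$$
\gamma=\frac{\nu}{28u}<1,\qquad A=\frac{68ue^u}{\gamma^2},\qquad\eta=\frac{\gamma u}{A},\qquad\mathcal S=\{\mathbf w\in\Lambda:g(\mathbf w)\le\mathsf D+A\}.
$$

None of these depends on $k$. The set $\mathcal S$ is closed and convex, and it contains $\mathbf 0$ because $A\ge u_0$. By Lemma 2, the number of exceptional indices is at most

$$
\big\lceil2\log_2(68e^u\gamma^{-3})\big\rceil\Big(1+\frac2\gamma\Big)^K\le\frac{21u}{\gamma}\Big(\frac3\gamma\Big)^K=7u\Big(\frac{84u}{\nu}\Big)^{K+1}.
$$

It remains to prove $p_k(\nu)\le3e^{-u}$ when $k$ is not exceptional. Take $\mathcal W=\eta\mathcal S$, so that $\mathbf 0\in\mathcal W\subseteq\Lambda$. On $\mathcal E_1$, every admissible $t$ has $d_t\le R_k$. If also $\boldsymbol\lambda_t\in\mathcal S$, then $d_t\le\gamma R_k$.

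*Visits outside $\mathcal S$.* Put $m=34uN/A$. Let $I_t$ be the indicator of the event that $\boldsymbol\lambda_t\notin\mathcal S$ and that at most $m$ of the points $\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_t$ lie outside $\mathcal S$. Then $I_t$ is $\mathcal F_t$-measurable and $\sum_{t\ge0}I_t\le m$. Since $\mathbb E_th_t\le2$, we get $\mathbb E\sum_{t\ge0}I_th_t\le2m$. By Markov's inequality, the event

$$
\mathcal E_2=\Big\{\sum_{t\ge0}I_th_t\le2me^u\Big\}
$$

has probability at least $1-e^{-u}$. Note that $2me^u=\gamma^2N$.

On $\mathcal E_1$, (21) shows that at most $m$ iterates before an admissible time $T$ lie outside $\mathcal S$. Each of them therefore has $I_t=1$. Hence, on $\mathcal E_1\cap\mathcal E_2$,

$$
\sum_{t<T}d_t^2h_t\le\gamma^2R_k^2N+R_k^2\gamma^2N=162\gamma^2uN^2. \tag{22}
$$

*The drift.* The point $\boldsymbol\pi_t/\eta$ lies in $\mathcal S$. So

$$
\langle\bar{\mathbf f}_t,\boldsymbol\pi_t/\eta-\boldsymbol\lambda_t\rangle\le g(\boldsymbol\pi_t/\eta)-g(\boldsymbol\lambda_t)\le A,
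$$

that is, $\langle\bar{\mathbf f}_t,\boldsymbol\pi_t\rangle\le\eta(\ell_t+A)$. By (21) and $34u\le A$, on $\mathcal E_1$ we have

$$
\sum_{t<T}\langle\bar{\mathbf f}_t,\boldsymbol\pi_t\rangle\le2\eta AN=2\gamma uN. \tag{23}
$$

*Conclusion.* Let $\mathcal E_3$ be the event of Lemma 1 for $\mathcal W=\eta\mathcal S$ and $\sigma=1/(13\gamma N)$. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, combine (14), (22), (23) and $d_0^2\le B_0$. Every admissible $T$ then satisfies

$$
X_T\le\frac{B_0}{2}+\Big(\frac{162}{13}+13+2\Big)\gamma uN\le\frac{B_0}{2}+\nu N.
$$

Thus $p_k(\nu)\le3e^{-u}$. ∎

## Appendix B: Proof of Proposition 1

Normalize so that $\epsilon=G=1$, and decrease $\alpha$ if necessary so that $\alpha\le1$. Take $\mathcal W=\Lambda^\star$. Then $|d_{t+1}-d_t|\le1$, and

$$
\langle\bar{\mathbf f}_t,\boldsymbol\lambda_t-\boldsymbol\pi_t\rangle\ge\Delta_t\ge\alpha d_t-\beta.
$$

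By (15) and the concavity of the square root, $\mathbb E_td_{t+1}\le d_t-\alpha/2$ whenever $d_t\ge(2\beta+1)/\alpha$. Since $e^s\le1+s+s^2$ for $|s|\le1$, every $a\in(0,\alpha/4]$ satisfies

$$
\mathbb E_te^{ad_{t+1}}\le(1-a\alpha/4)\,e^{ad_t}+b \tag{24}
$$

for some constant $b$.

Put $Z_t=e^{\alpha d_t/8}$. Taking $a=\alpha/4$ in (24) gives $\sup_t\mathbb EZ_t^2<\infty$. The strong law for martingales then gives $\sum_{t<T}(Z_{t+1}-\mathbb E_tZ_{t+1})=o(T)$ almost surely. Summing (24) with $a=\alpha/8$ now yields $\sum_{t<T}Z_t=\mathcal O(T)$. Hence $\sum_{t<T}d_t^2h_t=\mathcal O(T)$ almost surely.

For $k\ge2$, apply Lemma 1 with $u=2\log k$ and $\sigma=\sqrt{u/2^k}$. By the Borel–Cantelli lemma, almost surely for all large $k$ and all $T\in(2^{k-1},2^k]$,

$$
\sum_{t<T}\Delta_t\le\frac{B_0}{2}+\frac T2+\mathcal O\big(\sqrt{2^k\log k}\big).
$$

Dividing by $T$ proves the claim. ∎

## Appendix C: Proof of Theorem 3(a) and (b)

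By scaling, take $\epsilon=1$ and $G=2$.

*The instance.* Let $\Lambda$ be the whole space, write $\boldsymbol\lambda=(z,\mathbf w)$ with $z\in\mathbb R$, and start at the origin. Choose unit vectors $\mathbf v_k$, $1\le k\le N$, with $\langle\mathbf v_j,\mathbf v_k\rangle\le1/2$ for $j\ne k$.

For (b), take $N=\infty$ and an orthonormal sequence. For (a), take $N=\lfloor e^{L/32}\rfloor\le e^{(K-1)/16}$. Such vectors exist in $\mathbb R^{K-1}$ by a union bound, since two normalized random sign vectors have inner product above $1/2$ with probability at most $e^{-(K-1)/8}$.

Let $t_0=0$ and $t_k=(k!)^2$ for $k\ge1$. Stage $k$ consists of the $m_k=t_k-t_{k-1}$ slots starting at $t_{k-1}$. Put

$$
\beta_k=\sqrt{\frac{\log k}{2m_k}},\qquad a_k=10^{-4}\beta_k,\qquad\mathbf q_k=(1,\mathbf v_k),\qquad g(z,\mathbf w)=\sup_ka_k\big[\langle\mathbf v_k,\mathbf w\rangle-z/2\big]_+.
$$

Then $\mathsf D=g(\mathbf 0)=0$, and $g(s\mathbf q_k)=a_ks/2$ for $s\ge0$. Where $g>0$, the supremum is attained; let $\mathbf f(\boldsymbol\lambda)$ be the gradient of the first maximizing affine piece. Where $g=0$, let $\mathbf f(\boldsymbol\lambda)=\mathbf 0$.

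In stage $k$, set $\mathbf f_t=\mathbf f(\boldsymbol\lambda_t)-\varphi_t\mathbf q_k$, where the $\varphi_t$ are independent uniform signs. After the last stage, omit the noise. Then $\|\mathbf f_t\|\le2$. Since $\langle\mathbf f(\boldsymbol\lambda),\boldsymbol\lambda\rangle\ge0$, we have $\mathbb E\|\boldsymbol\lambda_t\|^2\le4t$. So, for $k\ge2$,

$$
\mathbb P(\mathcal B_k)\le\frac{4}{k^2-1},\qquad\mathcal B_k:=\{\|\boldsymbol\lambda_{t_{k-1}}\|^2>m_k\}. \tag{25}
$$

*One stage.* Fix $k$ so large that $\beta_k^2m_k\ge10^5$, and drop the index from $a,\beta,m,\mathbf q$. Condition on a history up to time $t_{k-1}$ outside $\mathcal B_k$. Let $\mathbb Q$ be the law under which the signs of this stage are independent with mean $\beta$.

Put $\mathbf e_i=\boldsymbol\lambda_{t_{k-1}+i}-i\beta\mathbf q$. With $t=t_{k-1}+i$,

$$
\mathbf e_{i+1}=\mathbf e_i-\mathbf f(\boldsymbol\lambda_t)+(\varphi_t-\beta)\mathbf q,\qquad-\langle\mathbf f(\boldsymbol\lambda_t),\mathbf e_i\rangle\le g(i\beta\mathbf q)=\frac{a\beta i}{2}.
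$$

Hence $\mathbb E_{\mathbb Q}\|\mathbf e_{i+1}\|^2\le\mathbb E_{\mathbb Q}\|\mathbf e_i\|^2+a\beta i+3$. For $i\le m$ this gives

$$
\mathbb E_{\mathbb Q}\|\mathbf e_i\|^2\le4m+a\beta m^2/2\le10^{-4}\beta^2m^2.
$$

By Markov's inequality, the event $\mathcal E=\{\frac1m\sum_{i<m}\|\mathbf e_i\|\le\beta m/50\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

The $k$th affine piece gives $g(\boldsymbol\lambda_t)\ge a(\beta i/2-2\|\mathbf e_i\|)$. So on $\mathcal E$, the average of $g$ over the stage is at least $a\beta m/5$. Since $m\ge3t_k/4$,

$$
\bar\Delta_{t_k}\ge10^{-6}\log k\quad\text{on }\mathcal E. \tag{26}
$$

The likelihood ratio $d\mathbb Q/d\mathbb P$ has second moment $(1+\beta^2)^m\le\sqrt k$ under $\mathbb P$. By the Cauchy–Schwarz inequality, the conditional probability of $\mathcal E$ under $\mathbb P$ is at least $1/(4\sqrt k)$.

*Many stages.* Let $\mathcal A_k$ be the event that $\mathcal B_k$ occurs or that the inequality in (26) holds. For all large $k$, we have shown that $\mathbb P(\mathcal A_k\mid\mathcal F_{t_{k-1}})\ge1/(4\sqrt k)$.

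For (a), the probability that no $\mathcal A_k$ with $N/2<k\le N$ occurs is at most $e^{-\sqrt N/8}$. By (25), the probability that some $\mathcal B_k$ in this range occurs is $\mathcal O(1/N)$. For large $L$ these two probabilities sum to at most $1/2$, and $\log t_N\le2N\log N\le\log T_{\max}$. Since $\log(N/2)\ge L/64$ for large $L$, part (a) follows.

For (b), Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\mathcal A_k$ occur almost surely. By (25), only finitely many $\mathcal B_k$ occur. Since $\log\log t_k\sim\log k$, part (b) follows. ∎

The noise direction in this instance depends on time, but the dependence can be removed. Append a coordinate $\omega\in[0,1]$ with cost $\omega^2/4$ and initial value $1$. Its iterates are $2^{-t}$, so $\mathbf f_t$ becomes a fixed measurable function of the iterate and the i.i.d. sign. The same lower bounds then hold, with $B_0=1$.

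## Appendix D: Proof of Theorem 3(c)

By scaling, take $\epsilon=G=1$. In this appendix, $C$ denotes absolute constants.

*The objective.* Let $\Lambda=\mathbb R\times[1,\infty)$, $\boldsymbol\lambda=(x,z)$ and $\boldsymbol\lambda_0=(0,1)$. We will choose positive sequences with $a_1=\theta_1=1/8$, $a_{k+1}\le a_k/2$ and $\theta_{k+1}\le\theta_k/2$. Define

$$
g(x,z)=\sup_{k\ge1}a_k(|x|-\theta_kz).
$$

This function is convex and Lipschitz. It vanishes at $x=0$ and is positive elsewhere, so $\mathsf D=0$.

For $x\ne0$, let $\kappa$ be the smallest maximizing index, and put $\alpha(\boldsymbol\lambda)=a_\kappa$ and $\mathbf f(\boldsymbol\lambda)=a_\kappa(\operatorname{sgn}x,-\theta_\kappa)$. For $x=0$, put $\alpha=0$ and $\mathbf f=\mathbf 0$. Then $\mathbf f$ is a subgradient, $\|\mathbf f\|\le2\alpha$, and $\langle\mathbf f(\boldsymbol\lambda),\boldsymbol\lambda\rangle=g(\boldsymbol\lambda)$. By convexity, $\alpha$ is a nondecreasing function of $|x|/z$. It equals $1/8$ when $|x|/z\ge1/2$.

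*The noise.* Consider the function

$$
\boldsymbol\lambda\mapsto2\sup\{\alpha(\boldsymbol\lambda'):\boldsymbol\lambda'\in\Lambda,\ \|\boldsymbol\lambda'-\boldsymbol\lambda\|<1/16\},
$$

with an empty supremum read as zero. Let $\omega$ be its convolution with a smooth probability density supported in the open ball of radius $1/16$. Then $\omega$ is smooth with bounded gradient, and on $\Lambda$,

$$
2\alpha(\boldsymbol\lambda)\le\omega(\boldsymbol\lambda)\le2\sup\{\alpha(\boldsymbol\lambda'):\boldsymbol\lambda'\in\Lambda,\ \|\boldsymbol\lambda'-\boldsymbol\lambda\|\le1/8\}\le1/4.
$$

With independent uniform signs $\varphi_t$, define

$$
\mathbf f(\boldsymbol\lambda,\varphi_t)=\mathbf f(\boldsymbol\lambda)+\varphi_t\,(1-\omega(\boldsymbol\lambda),\,0).
$$

Its norm lies in $[1-2\omega(\boldsymbol\lambda),1]$, and its error is smooth as claimed. Write $\alpha_t=\alpha(\boldsymbol\lambda_t)$ and $\omega_t=\omega(\boldsymbol\lambda_t)$. Since $0\le z_{t+1}-z_t\le1/64$, the projection is never active. Expanding $\|\boldsymbol\lambda_T\|^2$ therefore gives

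$$
\sum_{t<T}g(\boldsymbol\lambda_t)\ge\frac T2+M-\frac{\|\boldsymbol\lambda_T\|^2}{2}-2\sum_{t<T}\omega_t,\qquad M:=-\sum_{t<T}\varphi_t(1-\omega_t)x_t. \tag{27}
$$

For one of the two values of $\varphi_t$, we have $|x_{t+1}|\ge|x_t|+5/8$. In that case, every $(x',z')\in\Lambda$ within distance $1/8$ of $\boldsymbol\lambda_t$ satisfies

$$
\frac{|x_{t+1}|}{z_{t+1}}\ge\frac{|x'|+1/2}{z'+1/4}\ge\min\Big\{\frac{|x'|}{z'},\,2\Big\}.
$$

Hence $\omega_t\le2\alpha_{t+1}$ for that value of $\varphi_t$, and so

$$
\omega_t\le4\,\mathbb E_t\alpha_{t+1}. \tag{28}
$$

*Choice of stage $k\ge2$.* Suppose the parameters with index below $k$ are fixed, and put $\theta=\theta_{k-1}$. We choose a large $\tau\ge3$, and then a much larger integer $T=T_k\ge k$. Set

$$
a=a_k=\sqrt{\tau/T},\qquad\theta_k=\min\{\theta/2,\ 1/(4T)\},\qquad s=T/\sqrt\tau=\sqrt T/a.
$$

For large $T$ we have $a_k\le a_{k-1}/2$. All estimates below hold for every admissible choice of the later parameters.

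*Size of the iterates.* For $t\le T$ we have $\theta_kz_t\le1/2$. So if $|x_t|\ge1$, the $k$th piece exceeds all later pieces, and $\alpha_t\ge a$.

Let $Z_t=\cosh(ax_t)$. Then $\mathbb E_tZ_{t+1}\le e^{a^2/2}\cosh(a(|x_t|-\alpha_t))$. If $|x_t|\ge1$, we bound this using $\cosh(y-a^2)\le e^{-a^2}\cosh y+\sinh(a^2)$ for $y\ge0$. If $|x_t|<1$, it is at most $e^{a^2}$. In both cases,

$$
\mathbb E_tZ_{t+1}\le e^{-a^2/2}Z_t+2a^2.
$$

Consequently $\mathbb EZ_t\le5$ for $t\le T$, and $Z_t+2a^2(T-t)$ is a nonnegative supermartingale. With $x^*=\max_{t\le T}|x_t|$, Ville's inequality gives $\mathbb P(ax^*\ge y)\le2(1+2\tau)e^{-y}$. Therefore

$$
\mathbb Ex_t^4\le Ca^{-4}\quad(t\le T),\qquad\mathbb E(x^*)^2\le Ca^{-2}\log^2\tau. \tag{29}
$$

Up to time $T$, the steps with $\kappa\ge k$ increase $z$ by at most $1/32$ in total. A step with $\kappa<k$ requires $z_t<|x_t|/\theta$, and it increases $z$ by between $\theta\alpha_t$ and $1/64$. Thus

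$$
z_T\le\frac{x^*}{\theta}+2,\qquad\alpha_t\le a+\frac{z_{t+1}-z_t}{\theta}. \tag{30}
$$

*The error terms are small.* Put

$$
Y=\frac{\|\boldsymbol\lambda_T\|^2}{2}+2\sum_{t<T}\omega_t+\frac{x^*z_T}{\theta}.
$$

By (28) and (30), $\mathbb E\sum_{t<T}\omega_t\le4(aT+\mathbb Ez_T/\theta+1)$. Together with (29) and (30), this gives

$$
\frac{\mathbb EY}{s}\le C\Big(\frac{\log^2\tau}{\theta^2\sqrt\tau}+\frac{\tau}{\sqrt T}\Big). \tag{31}
$$

The right side can be made arbitrarily small by choosing first $\tau$ and then $T$ large. In particular, we may assume $\mathbb EY\le T/4$.

*The martingale is not small.* We have $g(\boldsymbol\lambda_t)\le\alpha_t|x_t|$, so (30) gives

$$
\sum_{t<T}g(\boldsymbol\lambda_t)\le a\sum_{t<T}|x_t|+\frac{x^*z_T}{\theta}.
$$

Taking expectations in (27), we obtain $a\,\mathbb E\sum_{t<T}|x_t|\ge T/2-\mathbb EY\ge T/4$. The Cauchy–Schwarz inequality then gives

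$$
\mathbb EM^2\ge\frac9{16}\sum_{t<T}\mathbb Ex_t^2\ge\frac{9s^2}{256}.
$$

Burkholder's inequality and (29) give $\mathbb EM^4\le CT\sum_{t<T}\mathbb Ex_t^4\le Cs^4$. Since $\mathbb EM=0$, Hölder's inequality yields

$$
2\,\mathbb E[M]_+=\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge\frac sC.
$$

By the Paley–Zygmund inequality, $\mathbb P(M\ge2c_0s)\ge2c_0$ for an absolute constant $c_0>0$.

*Conclusion.* Using (31), choose $\tau$ and then $T$ so large that also $\mathbb EY\le c_0^2s$ and $\psi(T)\le c_0/\sqrt\tau$. Markov's inequality gives $\mathbb P(Y>c_0s)\le c_0$. By (27), with probability at least $c_0$,

$$
\bar\Delta_{T_k}\ge\frac12+\frac{M-Y}{T_k}\ge\frac12+\frac{c_0}{\sqrt\tau}\ge\frac12+\psi(T_k).
$$

This holds for every $k\ge2$. By the reverse Fatou lemma, the inequality holds for infinitely many $k$ with probability at least $c_0$. ∎
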